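# Multistage Decomposition with Nodal LPs Alone: Stored Cuts, Averaged Cuts and the Number of Time Scales

Claude

*Autonomous unpublished manuscript*

## Abstract

The backward pass of multistage stochastic decomposition (MSD) replaces the future of a node by one affine function, so that it solves only the node's own linear program with modified costs. We ask whether these nodal LPs suffice to solve a multi-stage stochastic linear program, assuming a finite scenario tree, bounded feasible sets and relatively complete recourse.

If the affine function is assembled from one stored cut per child, as in MSD, they do not. For generic data, such cuts recover the value functions if and only if all optimal decisions after the first stage are vertices. We determine the worst-case loss exactly, and give a three-stage problem on which MSD converges to the worst decision.

If cuts are averaged, nodal LPs do suffice. We study a method that keeps one cut and one incumbent per node, and averages stage $t$ at rate $k^{-\gamma_t}$, where $0<\gamma_t\le 1$. Its first-stage decisions are asymptotically optimal (with probability one) for all instances, starting points and tie-breaking rules if and only if $\gamma_0$ exceeds every other exponent and any two equal exponents are separated by a larger one. With $T+1$ stages, the method therefore needs exactly $1+\lceil\log_2T\rceil$ time scales for the first decision. For the whole policy it needs $T$.

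**Keywords:** multi-stage stochastic programming, stochastic decomposition, approximate dynamic programming, fictitious play

## 1 Introduction

In many multi-stage stochastic linear programming (MSLP) models, the constraints of a single period have useful structure, such as that of a network. Nested Benders decomposition (Birge 1985) and stochastic dual dynamic programming (Pereira and Pinto 1991, Philpott and Guan 2008) lose this structure when they append cuts. Approximate dynamic programming (ADP) often preserves it by using linear value function approximations (Powell 2007), but generally without a guarantee of optimality.

The MSD algorithm of Sen and Zhou (2012) aims to have both the structure and the guarantee. It extends regularized stochastic decomposition (Higle and Sen 1994) to scenario trees, and has a successor for stagewise independent data (Gangammanavar and Sen 2020). Its backward pass takes one cut from each child of a node, moves the expectation of these cuts into the objective, and solves the resulting *nodal LP*. What can be learned from such LPs? We give three answers.

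a) For generic data, a backward pass whose LPs carry $r$ expected cuts can recover the value functions if and only if every optimal decision after the first stage lies on a face of dimension less than $r$. MSD has $r=1$, and its asymptotic optimality theorem does not hold as stated.

b) For $r=1$, with all obtainable cuts available, we find the exact worst-case loss on every tree. It is governed by the largest transition probabilities.

c) Averaging the cuts removes the obstruction, and no master problem is then needed. Among power-law stepsizes, we characterize those for which the first decision converges, and those for which the whole policy does. The first condition is combinatorial, and leads to the logarithmic count in the abstract.

The closest precedents for c) concern two stages. There, averaging decisions against prices is fictitious play (Robinson 1951), which underlies the methods of Kornai and Lipták (1965) and Holmberg (1992). We use the duality-gap argument of Hofbauer and Sorin (2006) and the continuous-time limits of Benaïm, Hofbauer and Sorin (2005). Fictitious play can cycle with three players (Jordan 1993), and separated time scales are a known way to stabilize learning (Borkar 1997, Leslie and Collins 2003, Sayin, Parise and Ozdaglar 2020). Lan and Zhou (2021) avoid cuts in multi-stage problems by using nested loops of proximal steps. We know of no earlier characterization of the stepsizes for which nodal LPs alone succeed. The upper bound in b) uses the Shapley–Folkman–Starr argument (Starr 1969) in the probabilistic form of Cassels (1975). For its use in bounding duality gaps, see Aubin and Ekeland (1976) and Kerdreux, Colin and d'Aspremont (2017).

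Section 2 states the model. Section 3 treats stored cuts and proves a) and b). Section 4 presents the averaging algorithm and proves c), and section 5 concludes. Our statements about MSD refer to the February 2012 revision of Sen and Zhou's paper.

## 2 Multi-Stage Models and the Nodal LP

Consider a finite scenario tree with stages $0,\dots,T$ and root $0$. Node $n$ has stage $t(n)$, parent $n-$ and set of children $\mathbb C_n$. Its conditional probability is $p_n>0$, and its unconditional probability is $P_n$. For a pair $z=(x,u)$ consisting of a state and a decision, write

$$g_n(z)=c_n^\top x+d_n^\top u,\qquad S_mz=a_m+A_mx+B_mu,\qquad U_n(x)=\{u: D_nu\le b_n-C_nx\}.$$

The value functions are

$$h_n(x)=\min\Big\{g_n(z)+\sum_{m\in\mathbb C_n}p_mh_m(S_mz):\ z=(x,u),\ u\in U_n(x)\Big\}.\tag{1}$$

Throughout, we assume that there are polytopes $X_n$, with $X_0=\{x_0\}$, such that

A1) $U_n(x)$ is nonempty and bounded for all $x\in X_n$;

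A2) for $m\in\mathbb C_n$, the map $S_m$ sends $Z_n=\{(x,u):x\in X_n,\ u\in U_n(x)\}$ into $X_m$.

Thus $h_n$ is convex and piecewise linear on $X_n$. We denote the root objective in (1) by $f(u)$ and its minimum by $v^*$. A *plan* is a family of pairs $z_n\in Z_n$ that obeys the dynamics. It is optimal if and only if each of its decisions solves (1).

Given affine functions $\phi_j(x,u)=\phi_j(x,0)+w_j^\top u$, consider

$$\min\{g_n(x,u)+\eta:\ u\in U_n(x),\ \eta\ge\phi_j(x,u)\text{ for all }j\}.\tag{2}$$

Its dual feasible set, which does not depend on $x$, is

$$\pi\le0,\qquad \mu\ge0,\qquad \sum_j\mu_j=1,\qquad D_n^\top\pi=d_n+\sum_j\mu_jw_j.\tag{3}$$

Each vertex of (3) gives a *cut*

$$\ell(x)=c_n^\top x+\pi^\top(b_n-C_nx)+\sum_j\mu_j\phi_j(x,0).\tag{4}$$

On $X_n$, the maximum of these cuts is the value of (2). With a single function $\phi$, problem (2) minimizes $g_n+\phi$ over $U_n(x)$. This is the nodal LP.

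## 3 What Stored Cuts Can Learn

We recall the relevant features of MSD, namely equations (5)–(9) of Sen and Zhou (2012). At node $n$ it solves the nodal LP with $\phi=\sum_m p_m^k\,\ell_m\circ S_m$, where $p_m^k$ is an empirical probability and $\ell_m$ is a cut held by child $m$. It stores the cut given by a basic optimal dual solution. At the $\kappa$-th visit to a non-terminal node, older cuts are multiplied by $(\kappa-1)/\kappa$. The maximum of the stored cuts is denoted $h_n^k$, and the resulting root objective is $f_0^k$.

### 3.1 Example of Convergence to the Worst Decision

Take one scenario and $T=2$.

- The root chooses $u_0\in[0,1]$ at cost $u_0/2$, and $x_1=u_0$.
- Node 1 chooses $u_1\in[-x_1,x_1]$ at no cost, and $x_2=u_1$.
- Node 2 chooses $u_2\in[1+|x_2|,3]$ at cost $u_2$.

Then $h_1=1$ and $f(u_0)=1+u_0/2$, so the only optimal first decision is $0$.

The cuts at node 2 are $1+x_2$ and $1-x_2$. With either one, the nodal LP at node 1 returns the cut $1-x_1$, which dominates its scaled copies on $[0,1]$. Hence $f_0^k(u_0)=1-u_0/2$ for all $k\ge1$. Since this function never changes, every later proximal step passes MSD's incumbent test. The proximal parameter is bounded, so the incumbent reaches $u_0=1$ after finitely many iterations and stays there.

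This contradicts Theorem 4.5 of Sen and Zhou (2012). The step that fails is their equation (18), which asserts that the cuts become tight at the incumbent. (They also assume that $D_t$ has full row rank. We read this as applying after slacks are added, as it does here. Applied to the inequality form, it would make every multiplier unique and every value function affine.)

To see how general the failure is, fix $r\ge1$. We define finite sets of cuts $\mathcal K_n^r$ for the non-root nodes, backward in time. An *aggregate* at $n$ is a function $\sum_{m\in\mathbb C_n}p_m\,\ell_m\circ S_m$ with $\ell_m\in\mathcal K_m^r$. At a terminal node the only aggregate is zero. Let $\mathcal K^r_n$ consist of all cuts (4) obtained from at most $r$ aggregates, and put

$$\underline h^r_n=\max\{\ell:\ell\in\mathcal K_n^r\}.$$

By induction, $\underline h_n^r\le h_n$ on $X_n$.

Fix a countable dense subset of each $X_n$. We call the data *generic* (for this $r$) if the following hold at each non-root node.

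G1) For every state and every set of aggregates, (2) has at most one optimal solution.

G2) For every state in the dense subset, problem (2) with all aggregates has a unique optimal $\pi$.

These conditions exclude only a null set of vectors $(b_n,d_n)_n$. To see this, fix the data below $n$, and hence the aggregates. If G1 fails, then $(d_n,1)$ is orthogonal to one of the finitely many possible edge directions of (2). If G2 fails, then $b_n$ is a point of nondifferentiability of one of countably many polyhedral functions. Fubini's theorem completes the argument.

### 3.2 Theorem for Exactness

a) *Suppose G1 holds. Let $n\neq0$ and $x\in X_n$, and let $u$ solve (1). If $\underline h_n^r(x)=h_n(x)$, then $u$ lies on a face of $U_n(x)$ of dimension less than $r$, and $\underline h_m^r=h_m$ at $S_m(x,u)$ for every child $m$.*

b) *Suppose G1 and G2 hold. Then $\underline h_n^r=h_n$ on $X_n$ for all $n\ne0$ if and only if, for all $n\neq 0$ and $x\in X_n$, every solution of (1) lies on a face of $U_n(x)$ of dimension less than $r$.*

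**Proof.** a) Put $z=(x,u)$. Some set of at most $r$ aggregates gives (2) the value $h_n(x)$. For this set,

$$h_n(x)\le g_n(z)+\max_j\phi_j(z)\le g_n(z)+\sum_mp_m\underline h^r_m(S_mz)\le h_n(x).$$

Equality holds throughout, which proves the assertion about the children. It also shows that $(u,\max_j\phi_j(z))$ solves (2). By G1 this point is a vertex, so it has $\dim u+1$ independent active constraints. At most $r$ of them come from aggregates. The active rows of $D_n$ therefore have rank at least $\dim u+1-r$, as required.

b) Necessity follows from a). For sufficiency, assume inductively that the children of $n$ are exact, so that (2) with all aggregates is equivalent to (1). Take $x$ in the dense subset, and let $u$ and $\pi$ be the unique optimal decision and multiplier. Every solvable LP has a strictly complementary optimal pair (Goldman and Tucker 1956), so $\pi_i<0$ for every row active at $u$. These rows span a subspace $M$ of codimension less than $r$.

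Choose an optimal $\mu$ with minimal support $J$. By complementary slackness, any solution of (3) supported on the active rows and on $J$ is optimal. Minimality therefore makes the vectors $w_j$, $j\in J$, affinely independent.

If $|J|>r$, their differences span a subspace that meets $M$ nontrivially. We then have

$$\sum_{j\in J}\mu_j'w_j=D_n^\top\pi'\ne0,\qquad \sum_{j\in J}\mu'_j=0,$$

with $\pi'$ supported on the active rows. Adding a small multiple of $(\pi',\mu')$ to $(\pi,\mu)$ contradicts G2. Thus $|J|\le r$, and $\underline h_n^r(x)=h_n(x)$. Continuity extends this equality to $X_n$. ■

Empirical probabilities and scaled cuts do not help MSD escape this conclusion.

### 3.3 Corollary for the Inconsistency of MSD

*Suppose G1 holds for $r=1$, and $h_n>0$ on $X_n$ for all $n\ne0$. If some optimal plan uses a non-vertex decision at a non-root node, then with probability one*

$$\limsup_k\ \min_{u\in U_0(x_0)} f_0^k(u)<v^*.$$

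**Proof.** We may assume that every node is visited infinitely often and that $p^k\to p$. The stored cuts are bounded, by backward induction and the finiteness of the set of dual bases. We claim that any limit $\ell$ of cuts held at $n$ in iterations $k\to\infty$ satisfies $\ell\le h_n$ on $X_n$, and belongs to $\mathcal K_n^1$ if it touches $h_n$. This is clear at terminal nodes.

At any other node, a stored cut has the form $\theta\ell'$. Here $\ell'$ is the cut as first created, and $\theta\le1$ is the ratio of the visit counts at creation and at present. Pass to a subsequence on which $\theta$, $\ell'$ and the children's cuts used to create $\ell'$ converge, and on which the dual basis is constant. We use the same letters for the limits.

If $\theta=0$, then $\ell=0<h_n$. Otherwise the creation times tend to infinity. In that case $\ell'$ is a cut (4) for $\phi=\sum_m p_m\ell_m\circ S_m$, where the $\ell_m$ satisfy the claim. Hence $\ell'\le h_n$ and $\ell\le h_n$. If $\ell(x)=h_n(x)$, positivity forces $\theta=1$. The chain of inequalities in Theorem 3.2 a) then shows that each $\ell_m$ touches $h_m$. So $\phi$ is an aggregate, and the claim follows.

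Let $(z_n)$ be the given plan. Applying Theorem 3.2 a) along the path to its non-vertex decision gives a child $m$ of the root with $\underline h^1_m(x_m)<h_m(x_m)$. By the claim, $\limsup_k h_m^k(x_m)<h_m(x_m)$, and the weak inequality holds for the other children. Evaluating $f_0^k$ at the plan's first decision finishes the proof. ■

For instance, the corollary applies when one optimal order quantity after the first stage is limited by expected future costs rather than by a constraint.

We next measure the loss. For $1\le t(n)<T$, let $E_n$ be the span of the rows of the matrices $B_m$, $m\in\mathbb C_n$. Choose a positive integer $\delta_n$ and positive numbers $R_n$, $L_m$ such that

- $\dim E_n\le\delta_n$;
- for each $x\in X_n$, the projection of $U_n(x)$ on $E_n$ lies in a Euclidean ball of radius $R_n$;
- the vectors $B_m^\top\nabla\ell$, $\ell\in\mathcal K_m^1$, lie in a ball of radius $L_m$.

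Let $\rho_n$ be the Euclidean norm of the $\delta_n$ largest numbers $p_mL_m$, $m\in\mathbb C_n$ (or of all of them, if there are fewer). Put

$$\Gamma=\sum_{1\le t(n)<T}P_nR_n\rho_n .$$

Let $\underline f$ be the root objective formed with the functions $\underline h_m^1$.

### 3.4 Theorem for the Worst-Case Loss

a) *We have $0\le f-\underline f\le\Gamma$, so every minimizer of $\underline f$ is $\Gamma$-optimal.*

b) *For every tree, all probabilities, all values of $\delta_n,R_n,L_m$ and every $\theta\in(0,1)$, there is an instance on which minimizing $\underline f$ loses $\theta\Gamma$.*

**Proof.** a) Put $\Delta_n=\max_{X_n}(h_n-\underline h_n^1)$, which vanishes at terminal nodes. Fix a non-terminal $n\neq0$ and $x\in X_n$. With all aggregates, (2) has a value $v\ge h_n(x)-\sum_m p_m\Delta_m$. Its optimal $\mu$ gives a probability distribution on each $\mathcal K_m^1$, such that the mean aggregate $\phi$ satisfies $\min_u(g_n+\phi)\ge v$.

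Among all families of distributions with the same $\nabla_u\phi$, take a basic one that maximizes $\phi(x,0)$. There are at most $\delta_n+|\mathbb C_n|$ independent equations, so at most $\delta_n$ children receive a nondegenerate distribution. Draw one cut from each child independently. The resulting aggregate $\tilde\phi$ satisfies

$$E\tilde\phi=\phi,\qquad E\|\nabla_u\tilde\phi-\nabla_u\phi\|^2\le\rho_n^2 .$$

If $\bar u$ is the center of the ball of radius $R_n$, then

$$\min_{u\in U_n(x)}(g_n+\tilde\phi)\ \ge\ v+(\tilde\phi-\phi)(x,\bar u)-R_n\|\nabla_u\tilde\phi-\nabla_u\phi\| .$$

Taking expectations gives $\Delta_n\le R_n\rho_n+\sum_m p_m\Delta_m$. Summing over the tree proves a).

b) The root chooses $\zeta\in[0,1]$ at cost $\theta\Gamma\zeta$, and $\zeta$ is carried in all later states. At a node with $1\le t(n)<T$, give one decision coordinate $u_m$ to each child $m$ counted in $\rho_n$, and impose

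$$|u_m|\le\zeta R_n\,p_mL_m/\rho_n .$$

That child receives $u_m$ as a state, and pays a further decision $w$ subject to $L_m|u_m|\le w\le L_mR_n+1$. There are no other costs. Choosing every $u_m=0$ shows that $f(\zeta)=\theta\Gamma\zeta$.

Put $\Gamma_n=R_n\rho_n+\sum_m p_m\Gamma_m$, with $\Gamma_n=0$ at terminal nodes. Each nodal LP separates by coordinates. By backward induction, the cuts at $m$ are $\pm L_mu_m-\Gamma_m\zeta$, where the first term is absent if $m$ has no coordinate. Indeed, for any choice of signs, the minimum of $\sum_m\pm p_mL_mu_m$ is $-R_n\rho_n\zeta$. Thus $\underline f(\zeta)=(\theta-1)\Gamma\zeta$, which is minimized at $\zeta=1$. ■

With $N$ equally likely children and $L_m=L$, we have $\rho_n=L\sqrt{\min(\delta_n,N)}/N$. The obstruction is therefore strongest on thin trees. Note that a) assumes that all of $\mathcal K_m^1$ is available, so it is not a guarantee for the particular cuts that MSD selects.

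## 4 The Nodal Averaging Algorithm and Its Asymptotic Convergence

Choose exponents $\gamma_0,\dots,\gamma_{T-1}\in(0,1]$. Each non-terminal node holds an incumbent $\hat z_n\in Z_n$ and one affine function $\phi_n$, both initialized arbitrarily. Terminal nodes have $\phi_n=0$. Iteration $k$ is as follows.

---

1. **Sample.** Draw a path independently of the past, and update the visit counts $\kappa_n^k$.

2. **Solve.** At each node $n$ of the path, solve the nodal LP with the function $\phi_n$ at the state $S_n\hat z_{n-}$ (at $x_0$ for the root). Basic optimal solutions give a pair $z_n^k$ and a cut $\ell_n^k$. Ties are broken by any rule that depends only on earlier iterations.

3. **Average.** At each non-terminal node $n$ of the path, with successor $m$, put
$$\alpha=\min\{1,\ k^{1-\gamma_{t(n)}}/\kappa_n^k\},$$
$$\hat z_n\leftarrow(1-\alpha)\hat z_n+\alpha z_n^k,\qquad \phi_n\leftarrow(1-\alpha)\phi_n+\alpha\,\ell_m^k\circ S_m .$$

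---

The $T+1$ LPs can be solved in parallel, and the probabilities need not be known. The division by $\kappa_n^k$ makes all nodes of stage $t$ move at the same mean rate $k^{-\gamma_t}$.

We call the exponents *first-stage consistent* if, for every instance satisfying A1–A2, every starting point and every tie-breaking rule, all accumulation points of the root incumbents are optimal with probability one. We call them *policy consistent* if, in the same sense, all accumulation points of $(\hat z_n^k)_n$ are the non-terminal part of an optimal plan. The relevant condition is

$$\text{if } s<t \text{ and } \gamma_s=\gamma_t,\ \text{ then }\ \gamma_q>\gamma_s \text{ for some } s<q<t.\tag{R}$$

In graph theory, such a labeling is called a node ranking of a path (Iyer, Ratliff and Vijayan 1988).

For the analysis, define $z_n^k$ and $\ell_n^k$ at every node as the results that step 2 would give. They are determined before the $k$-th path is drawn. Put $\psi_n^k=\sum_{m\in\mathbb C_n}p_m\,\ell_m^k\circ S_m$. Since there are finitely many dual bases, backward induction bounds all these sequences by a deterministic constant.

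For $\gamma\in(0,1]$, let $\tau_k=\sum_{i\le k}i^{-\gamma}$. Regard a bounded sequence as the step function that takes its $k$-th value on $(\tau_{k-1},\tau_k]$. Given $k_j\to\infty$, move the origin of time to $\tau_{k_j}$, and pass to a subsequence on which the functions under consideration converge weakly in $L^2$ on bounded intervals. We call the resulting bounded functions on $\mathbb R$ *limits on scale $\gamma$*.

### 4.1 Lemma for Rescaled Limits

*With probability one, all limits on scale $\gamma$ have the following properties.*

a) *A bounded sequence whose partial sums are $O(k^{\gamma'})$, with $\gamma'<\gamma$, has limit zero.*

b) *If $\gamma_{t(n)}>\gamma$, then $\hat z_n$ and $\phi_n$ converge locally uniformly to constants.*

c) *If $\gamma_{t(n)}=\gamma$, they converge locally uniformly to Lipschitz functions that satisfy, almost everywhere,*

$$\dot{\hat z}_n=z_n-\hat z_n,\qquad \dot\phi_n=\psi_n-\phi_n.\tag{5}$$

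*In particular, $\hat z_n(\tau)$ and $\phi_n(\tau)$ are the averages of $z_n(\sigma)$ and $\psi_n(\sigma)$ over $\sigma\le\tau$ with density $e^{\sigma-\tau}$.*

d) *If $\gamma_{t(n)}<\gamma$ and there is only one scenario, the limits of $\phi_n$ and $\psi_n$ coincide.*

**Proof.** For a), summation by parts shows that the series with weights $k^{-\gamma}$ converges, so its tails vanish.

Since $\kappa_n^k/k\to P_n$, the increments of $\hat z_n$ and $\phi_n$ are $O(k^{-\gamma_{t(n)}})$. This gives b), and by the Arzelà–Ascoli theorem it gives the uniform convergence in c). If $\chi_n^k$ indicates a visit to $n$, then in case c)

$$\phi_n^k-\phi_n^{k-1}=k^{-\gamma}\big(\psi_n^k-\phi_n^{k-1}+\xi^k+o(1)\big),$$

$$\xi^k=\sum_{m\in\mathbb C_n}\Big(\frac{\chi_m^k}{P_n}-p_m\Big)\big(\ell_m^k\circ S_m-\phi_n^{k-1}\big).$$

The recursion for $\hat z_n$ is analogous, with $\xi^k=(\chi_n^k/P_n-1)(z_n^k-\hat z_n^{k-1})$. In both cases the $\xi^k$ are bounded martingale differences. On a time interval of length $H$ starting at $\tau_k$, the squared weights sum to at most $Hk^{-\gamma}$. By the maximal Azuma–Hoeffding inequality and the Borel–Cantelli lemma, the weighted partial sums of $\xi$ on such intervals tend to zero uniformly. This proves (5). The averaging formula describes the only solution of (5) that is bounded on $\mathbb R$.

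For d), we have $\psi_n^k-\phi_n^{k-1}=k^{\gamma_{t(n)}}(\phi_n^k-\phi_n^{k-1})$. Its partial sums are $O(k^{\gamma_{t(n)}})$, so a) applies. ■

We now show that a block of consecutive stages behaves, on average, like a single nodal LP. For $s\le t$, an *input* to the block $[s,t]$ consists of states $x_n\in X_n$ at stage $s$ and affine functions $\phi_n$ at stage $t$. The block problem is to minimize

$$\sum_{s\le t(n)\le t}P_ng_n(z_n)+\sum_{t(n)=t}P_n\phi_n(z_n)$$

over plans for these stages. It separates over the nodes of stage $s$, and we write its value as $\sum_{t(n)=s}P_nV_n(x_n)$.

A *response* to the input consists of

- affine functions $\ell_n\le V_n$ on $X_n$ with $\ell_n(x_n)=V_n(x_n)$, for $t(n)=s$;
- pairs $(z_n)_{t(n)=t}$ that form the last stage of an optimal plan.

The responses to a given input form a convex set. Their graph is closed, because the values are continuous in the input.

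In iteration $k$, the algorithm supplies an input $\iota^k$, namely the states and functions used in step 2. It produces the output $o^k=\big((\ell_n^k)_{t(n)=s},(z_n^k)_{t(n)=t}\big)$. Call $[s,t]$ *admissible* if each of $\gamma_s,\dots,\gamma_{t-1}$ is smaller than both $\gamma_{s-1}$ and $\gamma_t$, with the convention $\gamma_{-1}=\gamma_T=\infty$.

### 4.2 Lemma for Merging Blocks

*Suppose (R) holds and $[s,t]$ is admissible. Put $\gamma=\max\{0,\gamma_s,\dots,\gamma_{t-1}\}$. With probability one, the following hold.*

a) *There is a bounded sequence $\tilde o^k$ with $\sum_{i\le k}(o^i-\tilde o^i)=O(k^\gamma)$, such that every accumulation point of $(\iota^k,\tilde o^k)$ consists of an input and a response to it.*

b) *If $s\le q<t$ and $\gamma_q=\gamma$, then every accumulation point of $\big(\iota^k,(\hat z_n^k)_{t(n)=q}\big)$ consists of an input and stage $q$ of an optimal plan for it.*

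**Proof.** We use induction on $t-s$. If $s=t$, take $\tilde o=o$. Otherwise (R) makes $q$ unique. The blocks $[s,q]$ and $[q+1,t]$ are then admissible, and their internal exponents are smaller than $\gamma$.

Take any limit on scale $\gamma$. By Lemma 4.1, the input to $[s,t]$ becomes constant, and the variables of stage $q$ obey (5). For each of the two smaller blocks, $o$ and $\tilde o$ have the same limit, by Lemma 4.1 a). At each time $\tau$, the induction hypothesis says that $\tilde o$ approaches the closed convex set of responses to the limiting input. By Mazur's lemma, the limiting output of each smaller block is therefore a response for almost every $\tau$.

Let $z$ now denote a family of pairs at stage $q$. Let $G(z)$ be the least cost $\sum P_ng_n$ of stages $s,\dots,q$, among plans that start from the limiting input and end in $z$. It is a convex piecewise linear function on a polytope $Y$. Using the values $V_m$ of the block $[q+1,t]$, put

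$$F_n(z_n)=\sum_{m\in\mathbb C_n}p_mV_m(S_mz_n),\qquad F(z)=\sum_{t(n)=q}P_nF_n(z_n).$$

Form $\phi$ and $\psi$ from $\phi_n$ and $\psi_n$ with the same weights $P_n$. The block $[s,t]$ has value $\min_Y(G+F)$.

For almost every $\tau$, the response properties say that $z(\tau)$ minimizes $G+\phi(\tau)$ over $Y$, and that $\psi_n(\tau)\le F_n$ on $Z_n$ with equality at $\hat z_n(\tau)$. The averaging formula then gives $\hat z(\tau)\in Y$ and $\phi_n(\tau)\le F_n$ for all $\tau$. Hence

$$W(\tau)=G(\hat z(\tau))+F(\hat z(\tau))-\min_Y\big(G+\phi(\tau)\big)$$

is nonnegative, bounded and Lipschitz. Almost everywhere,

$$\frac d{d\tau}G(\hat z)\le G(z)-G(\hat z),\qquad \frac d{d\tau}F(\hat z)=\psi(z)-F(\hat z),\qquad \frac d{d\tau}\min_Y(G+\phi)=\psi(z)-\phi(z).$$

The first relation follows from (5) and convexity. The other two follow from (5) by differentiating, at $\sigma=\tau$, the functions

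$$\big(F-\psi(\tau)\big)(\hat z(\sigma))\qquad\text{and}\qquad \big(G+\phi(\sigma)\big)(z(\tau))-\min_Y\big(G+\phi(\sigma)\big),$$

which are nonnegative and vanish there. Together the three relations give $\dot W\le-W$. Since $W$ is bounded on the whole line, $W\equiv0$.

Thus $\hat z(\tau)$ minimizes $G+F$ for every $\tau$, which proves b). It also follows that $\min_Y(G+\phi(\tau))=\min_Y(G+F)$.

Because $\phi_n(\tau)\le F_n$, each value function of $[s,q]$ lies below the corresponding one of $[s,t]$. Their weighted sums agree at the input states, so they agree there individually. The limiting cuts at stage $s$ are therefore valid and tight for $[s,t]$. The limiting pairs at stage $t$ end an optimal continuation of $\hat z(\tau)$, so they end an optimal plan for $[s,t]$. Hence the limiting output of $[s,t]$ is, almost everywhere, a response to its constant input.

Finally, divide the iterations into consecutive groups, where the group starting at $k$ has length $\lceil k^\gamma\rceil$. Let $\tilde o$ be the mean of $o$ on each group. The bound on partial sums is immediate. A group occupies a bounded time interval on scale $\gamma$, so any limit of group means is an average of responses to one input. By convexity it is a response. ■

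For the converse we use a test problem with one scenario and a scalar state. Fix $0\le s<t<T$.

- Stage $s$ receives a state $\zeta\in[1,2]$, chooses $u\in[-\zeta,\zeta]$ at no cost, and sends $u$ on as the next state.
- Stages $s+1,\dots,t$ pass the state on unchanged.
- Stage $t+1$ chooses $u\in[|x|,3]$ at cost $u$.

Earlier stages only supply $\zeta$, later stages have zero state and cost, and decisions not mentioned are fixed at zero. The only optimal decision at stage $s$ is $0$.

Let $y_i$ be the state sent on by the incumbent of stage $i$. Take $\phi_i$ to be a function of the outgoing state, with slope $\lambda_i$. We start with $y_i,\lambda_i>0$ for $s\le i\le t$, and with the other $\phi_i$ equal to zero. In a tie we keep the previous basis.

Each of the chains $(y_s,\dots,y_t)$ and $(\lambda_t,\dots,\lambda_s)$, written as $(v_1,\dots,v_I)$, satisfies

$$v_i^k=(1-\alpha_{i,k})v_i^{k-1}+\alpha_{i,k}v_{i-1}^{k-1},\tag{6}$$

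where $\alpha_{i,k}$ is the stepsize of the corresponding stage. The driving term $v_0$ is $-\zeta\operatorname{sign}\lambda_s$ for the first chain, and $\operatorname{sign}y_t$ for the second.

Suppose that a chain is positive and its driving term is negative. By (6), a variable turns negative only after its predecessor does, and it then stays negative. The last variable eventually turns, because the stepsizes have divergent sums. At that moment the whole chain is negative, and the driving term of the other chain changes sign. The run thus divides into *phases*. In each phase both driving terms keep their signs, one chain reverses its sign, and the other retains it.

### 4.3 Lemma for Growing Oscillations

*Suppose that $\gamma_s\le\gamma_t$ and that the state $\zeta^k$ supplied to stage $s$ tends to $1$. There is an $\varepsilon>0$, depending only on $T$, such that every phase starting at a sufficiently large iteration $k$ lasts at least $\varepsilon k^{\gamma_s}$ iterations.*

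**Proof.** Let the phase occupy iterations $k+1,\dots,k+\nu$, and let the preceding phase have length $\nu'$. Put $N=\min\{\nu',\lfloor\varepsilon k^{\gamma_s}\rfloor\}$. We first show that $\nu>3N/2$. By symmetry, assume that the reversing chain is positive at iteration $k$. All implied constants depend only on $T$.

Between iterations $k-N$ and $k+2N+1$, each stepsize varies by a factor $1+O(\varepsilon)$. The stepsizes at both ends of the chain sum to $O(\varepsilon)$ over this range, because $\gamma_s\le\gamma_t$. During the preceding phase, $v_1$ and its driving term were positive. Unrolling (6) gives

$$v_1^{k+j}\ge\alpha_{1,k}\big(N-j-O(\varepsilon)N\big),\qquad 0\le j\le 2N.\tag{7}$$

Fix $K$ with $k<K\le k+3N/2$. Call nonnegative weights $(\omega_j)_{j\ge k}$ *regular* if they vanish for $j\ge K$ and agree, up to a factor $1+O(\varepsilon)$, with a nonincreasing sequence $\tilde\omega$. We claim that for each $1\le i<I$ there are regular weights with

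$$v_I^K\ge\sum_j\omega_jv_i^j .\tag{8}$$

For $i=I-1$, unroll (6) and drop the positive initial term. The resulting weights are constant on $k\le j<K$, up to a factor $1+O(\varepsilon)$.

To pass from $i$ to $i-1$, unroll (6) again and drop the initial term. Writing $\alpha_j$ for $\alpha_{i,j}$, the new weights are

$$\omega_j'=\sum_{h>j}\omega_h\,\alpha_{j+1}\prod_{l=j+2}^{h}(1-\alpha_l).$$

Replacing $\omega_h\alpha_{j+1}$ by $\tilde\omega_h\alpha_{h+1}$ changes them by a factor $1+O(\varepsilon)$. It produces a sequence that satisfies

$$\tilde\omega_j'=\alpha_{j+2}\,\tilde\omega_{j+1}+(1-\alpha_{j+2})\,\tilde\omega'_{j+1}.$$

Backward induction on $j$ gives $\tilde\omega'_{j+1}\le\tilde\omega'_j\le\tilde\omega_{j+1}$. So the new weights are regular, which proves (8).

Combining (7) with (8) for $i=1$, we obtain, for a constant $C$,

$$v_I^K\ge\alpha_{1,k}\sum_{j=0}^{K-k-1}\tilde\omega_{k+j}\,(N-j-C\varepsilon N).$$

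If $C\varepsilon\le1/4$, all partial sums of the terms in parentheses are nonnegative. Since $\tilde\omega$ is nonincreasing, summation by parts gives $v_I^K\ge0$. Hence $\nu>3N/2$.

Let $\beta=\nu/k^{\gamma_s}$, and let $\beta'$ be the same ratio for the preceding phase. If $N<\nu'$, then $\beta\ge\varepsilon$ for large $k$. Otherwise $\nu'\le\varepsilon k$, and $\beta\ge\frac32(1-\varepsilon)\beta'$. For $\varepsilon\le1/6$ we conclude that $\beta\ge\min\{\varepsilon,\frac54\beta'\}$, and the lemma follows. ■

We can now prove the main result.

### 4.4 Theorem for Asymptotic Optimality

*Let $\gamma_0,\dots,\gamma_{T-1}\in(0,1]$.*

a) *The exponents are first-stage consistent if and only if (R) holds and $\gamma_0>\gamma_t$ for all $t\ge1$.*

b) *They are policy consistent if and only if $\gamma_0>\gamma_1>\dots>\gamma_{T-1}$.*

**Proof.** Sufficiency in a) is Lemma 4.2 b) for the block $[0,T]$, with $q=0$. For strictly decreasing exponents, every block $[s,T]$ is admissible and has $q=s$. At any accumulation point, each $\hat z_n$ therefore solves (1) at the state $S_n\hat z_{n-}$. This proves sufficiency in b).

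For necessity, suppose first that $\gamma_s\le\gamma_t$ for some $s<t$. Use the test problem with $\zeta=1$. By Lemma 4.3, all late phases have length at least $\varepsilon/2$ on scale $\gamma_s$. Throughout each of them, $y_s$ is averaged with a constant $\pm1$, so it cannot tend to its optimal value $0$. This proves necessity in b). With $s=0$, it also shows that a) requires $\gamma_0$ to be strictly largest.

It remains to treat the case in which $\gamma_0$ is strictly largest but (R) fails. A closest violating pair $1\le s<t$ has $\gamma_s=\gamma_t$, and all exponents between them are smaller. In the test problem, let the root choose $\zeta\in[1,2]$ at cost $\delta\zeta$, and pass it on unchanged to stage $s$. The constant $\delta>0$ is fixed below. The optimal first decision is $1$. Suppose that the root incumbents converge to it. Then so do the states supplied to stage $s$, and Lemma 4.3 applies.

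Consider limits on scale $\gamma_s$. Every late interval of length $\varepsilon$ contains a subinterval of length $\varepsilon/3$ that lies within one phase. On this subinterval, Lemma 4.1 c) and d) give

$$\dot\lambda_t=\pm1-\lambda_t,\qquad\dot\lambda_s=\lambda_t-\lambda_s .$$

Hence $\lambda_s(\tau)=\pm1+(A+B\tau)e^{-\tau}$ there, for some constants $A,B$. Let $c\varepsilon>0$ be the distance in $L^1[0,\varepsilon/3]$ from the constant $1$ to the span of $e^{-\tau}$ and $\tau e^{-\tau}$. The means of $|\lambda_s|$ over intervals of length $\varepsilon$ then have lower limit at least $c$. The constant $c$ depends only on $T$, and we take $\delta=c/2$.

These intervals have vanishing length on scale $\gamma_0$, and the stepsizes are asymptotically constant on each of them. So every limit of $|\lambda_s|$ on scale $\gamma_0$ is at least $c$ almost everywhere. The cut produced at stage $s$ has slope $-|\lambda_s|$ in $\zeta$. By Lemma 4.1 d), stages $s-1,\dots,1$ transmit the limit of this slope unchanged. The averaging formula at the root now gives $\limsup_k\lambda_0^k\le-c$.

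Thus $\delta+\lambda_0^k$ is eventually negative, and the root LP returns $\zeta=2$ in all late iterations. This contradicts the convergence of the incumbents to $1$. ■

### 4.5 Corollary for the Number of Time Scales

*The least number of distinct exponents in a first-stage consistent choice is $1+\lceil\log_2T\rceil$. A policy consistent choice has $T$ distinct exponents.*

**Proof.** Under (R), the largest value in any consecutive segment occurs only once. By induction, a sequence that satisfies (R) and takes $j$ values has length at most $2^j-1$. So $\gamma_1,\dots,\gamma_{T-1}$ need at least $\lceil\log_2T\rceil$ values, and the root needs one more. The bound is attained by letting $\gamma_t$, for $t\geq1$, be a strictly increasing function of the largest power of $2$ that divides $t$. The second assertion is Theorem 4.4 b). ■

### 4.6 Remarks on the Asymptotic Analysis

For nine stages, the exponents $(1,\ 0.7,\ 0.8,\ 0.7,\ 0.9,\ 0.7,\ 0.8,\ 0.7)$ are first-stage consistent. A common exponent is not first-stage consistent as soon as there are three stages. This includes plain sample means, which correspond to $\gamma_t=1$.

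The theorem concerns power-law stepsizes, and it gives no rate of convergence. Its necessity part exhibits an instance and a starting point for each excluded choice of exponents. Such a choice may still succeed on a particular model.

## 5 Conclusions

Whether nodal LPs suffice depends on how their prices are formed. A price assembled from one stored cut per child belongs to a finite set, and generically it can support only a vertex decision. This explains the failure of MSD, and Theorem 3.4 gives the worst-case size of the resulting gap.

Averaged cuts can support interior decisions. They give an ADP method with linear value function approximations that preserves the structure of every node and, with suitable stepsizes, is asymptotically optimal. A slowly averaged stage allows the faster blocks on its two sides to settle independently, so those blocks can reuse the same time scales. This is why the first decision needs only logarithmically many of them.
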